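# Location Trace Privacy Under Unknown Conditional Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Meehan and Chaudhuri bound the inferential privacy loss of a noisy location trace when the adversary's Gaussian process kernel is known. We remove this assumption at a logarithmic price, and prove that the price is necessary. One explicit Gaussian noise protects every time point of an evenly sampled $n$-point trace against every stationary kernel whose correlation decays with lag. It replaces the kernel-dependent factor in their bound, which can approach $n$, by $\frac2\pi\log n+3$. We also find the exact leading constant of the optimal Gaussian error for any family of such kernels with unknown length scale, for basic and compound secrets. The lower bound extends to all mechanisms, with the same constant in the high-privacy limit.

## 1 Introduction

An observer who wants a user's position at one sensitive moment can pool evidence from the whole released trace. How much this helps depends on how the user moves. Meehan and Chaudhuri (2021) formalize the threat as Conditional Inferential Privacy (CIP). Their main result, Theorem 3.4, considers a Gaussian process (GP) prior with a fixed kernel. For $S$ sensitive times, each given independent noise of variance $\sigma_s^2$, it bounds the order-$\lambda$ Rényi privacy loss at radius $r$ by

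$$\varepsilon\le\frac\lambda2Sr^2\Big(\frac1{\sigma_s^2}+\alpha^*\Big).\tag{1}$$

Here $\alpha^*$ is an eigenvalue that depends on the kernel, the sensitive times, and the noise on the rest of the trace.

In practice the kernel is rarely known. In their own experiments, the fitted length scale varies from trace to trace. We therefore ask for one mechanism that protects every time point against a whole family of kernels. Write $\tau=\lambda r^2/(2\varepsilon)$ for the Gaussian noise variance that protects an isolated point. Existing tools suggest three approaches.

**Approach A:** calibrate independent noise to the worst kernel, using (1) or the general Wasserstein mechanism (Pierquin et al., 2024). As the length scale grows, all $n$ points move together and $1/\sigma_s^2+\alpha^*\to n/\sigma_s^2$. The mean squared error (MSE) per point is then $\tau n$.

**Approach B:** guess a kernel and give the noise the same correlations, as in Hall et al. (2013) and Tuo et al. (2023). A correct guess costs only $\tau$. A wrong guess is generally not covered by the misspecification bound of Meehan and Chaudhuri (Theorem 3.3). That bound takes a supremum over all secret values, so it is infinite whenever the two kernels give different regressions of the trace on the secret.

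**Approach C:** use noise built for range queries. Under a decaying kernel, changing one location shifts the trace by a mixture of interval indicators. Tree-structured noise (Dwork et al., 2010; Chan et al., 2011) hides such shifts with MSE $O(\tau\log^2n)$. This is the best bound we know how to obtain from earlier work.

**Contributions:** We show that the optimal growth is $\log n$.

- We prove a kernel-free counterpart of (1), in which one noise covariance serves all decaying kernels and all secret sets (Theorem 3.1).
- We determine the leading constant of the optimal Gaussian MSE, and prove a lower bound that also covers biased, nonlinear and data-dependent mechanisms (Theorem 4.1).
- For standard kernel families and single time points, we show that the optimal MSE has order $r^2\min\{\lambda/\varepsilon,1/\varepsilon^2\}\log n$ for all $\varepsilon\le1$ and $1<\lambda\le\infty$. This includes pure Pufferfish privacy (Theorem 4.3).

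## 2 Preliminaries and Problem Setting

A trace $X\in\mathbb R^n$, $n\ge2$, has public timestamps $t_1<\dots<t_n$. Choose the time unit so that the smallest gap is $1$, and put $L=t_n-t_1+1$. An *evenly sampled* trace has $t_i=i$ and $L=n$. We treat one spatial coordinate, and return to several in Corollary 3.1.1.

A mechanism is any randomized map $\mathcal A:\mathbb R^n\to\mathbb R^n$. Its utility loss is

$$\mathrm{MSE}(\mathcal A)=\sup_x\tfrac1n\mathbb E\|\mathcal A(x)-x\|_2^2 .$$

For additive noise $\mathcal N(0,\Gamma)$ this equals $\operatorname{tr}(\Gamma)/n$.

### 2.1 Basic and Compound Secrets

A secret set $\mathbb I_S\subseteq[n]$ is *basic* if it holds one time and *compound* otherwise. Two hypotheses $x_s,x_s'$ on $X_{\mathbb I_S}$ form a discriminative pair if $x_s-x_s'=r\Delta$ with $\|\Delta\|_\infty\le1$. The release $Z=\mathcal A(X)$ satisfies $(\varepsilon,\lambda)$-CIP at radius $r$ for a class of priors if

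$$D_\lambda\big(P(Z\mid X_{\mathbb I_S}=x_s)\,\big\|\,P(Z\mid X_{\mathbb I_S}=x_s')\big)\le\varepsilon$$

for every discriminative pair and every prior in the class. This is a Rényi form of Pufferfish privacy (Kifer and Machanavajjhala, 2014). Unless stated otherwise, $1<\lambda<\infty$.

### 2.2 Gaussian Processes

Our priors are $X\sim\mathcal N(\mu,\sigma^2R)$ with $\sigma>0$ and $R_{ij}=\rho(t_i-t_j)$. The kernel $\rho$ is even and positive semidefinite, with $\rho(0)=1$. As in Meehan and Chaudhuri, a prior class contains every mean $\mu$.

**Definition 2.1** *Decaying kernel.* A kernel is decaying if it is continuous, nonincreasing on $[0,\infty)$, and tends to $0$.

Examples are the RBF, exponential, Matérn and rational quadratic kernels at any length scale, and their products and mixtures.

Let $R_{ss}$ be the block of $R$ on the secret set, assumed invertible, and define

$$h=R_{\cdot s}R_{ss}^{-1}\Delta,\qquad C=R-R_{\cdot s}R_{ss}^{-1}R_{s\cdot}.\tag{2}$$

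Under either hypothesis of a pair, $X$ is Gaussian with covariance $\sigma^2C$, and the two means differ by $rh$. By the formula for shifted Gaussians, the loss of additive noise $\mathcal N(0,\Gamma)$ is exactly

$$\frac{\lambda r^2}2\,\sup_v\frac{(v^\top h)^2}{v^\top(\Gamma+\sigma^2C)v},\tag{3}$$

where $0/0=0$. Bound (1) follows from the block-diagonal case $\Gamma=\operatorname{diag}(\sigma_s^2I,\Gamma_{uu})$.

## 3 Conditional Inferential Privacy Without the Kernel

Our noise is white noise plus truncated pink noise, which spends equal power on each octave of frequency. Define

$$p(\omega)=\frac2\pi\min\Big\{L,\frac1\omega,\frac2{\omega^2}\Big\},\qquad K_{ij}=\mathbf 1\{i=j\}+\int_0^\infty p(\omega)\cos\big(\omega(t_i-t_j)\big)\,d\omega .$$

Every diagonal entry of $K$ equals

$$V_L=1+\tfrac2\pi\big(2+\log (2L)\big)<\tfrac2\pi\log L+3 .$$

Let $0=u_0<\dots<u_m$ be the distinct lags $|t_i-t_j|$. We measure the oscillation of a kernel by

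$$\beta(\rho)=|\rho(u_m)|+\sum_{k<m}|\rho(u_k)-\rho(u_{k+1})| .$$

For every decaying kernel the sum telescopes, so $\beta(\rho)=1$.

**Theorem 3.1** *Kernel-free CIP loss bound:* Let $Z=X+G$ with $G\sim\mathcal N(0,\sigma_s^2K/V_L)$, so that each point receives variance $\sigma_s^2$. For every stationary kernel $\rho$, every $\mu$ and $\sigma$, and every set of $S$ secret times with $\theta=\operatorname{mineig}(R_{ss})>0$, this mechanism satisfies $(\varepsilon,\lambda)$-CIP at radius $r$ with

$$\varepsilon\le\frac\lambda2Sr^2\,\frac{\beta(\rho)V_L}{\theta\,\sigma_s^2}.$$

In particular, for all decaying kernels and all basic secrets simultaneously,

$$\varepsilon\le\frac\lambda2r^2\,\frac{\frac2\pi\log L+3}{\sigma_s^2}.$$

For one day of locations sampled every second, $V_L<10$. The corresponding factor in Approach A is $86{,}400$. The theorem also covers the periodic kernel that Meehan and Chaudhuri use for temperature data: on a trace spanning at most $k$ periods, $\beta\le2k+1$ at every length scale.

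The proof establishes the matrix inequality $R\preceq\beta(\rho)K$. Approach C treats the shift $h$ as an arbitrary function of bounded variation. We also use the fact that $h$ has bounded norm in the Hilbert space of its own kernel, and this saves a logarithm. All proofs appear in the Appendix.

**Corollary 3.1.1** *Several dimensions and hierarchical priors.*

(a) Suppose locations lie in $\mathbb R^d$ and the coordinates are independent, each with its own kernel. Apply the mechanism independently to each coordinate. Then Theorem 3.1 holds for Euclidean radius $r$, with the largest $\beta$ and smallest $\theta$ among the coordinates.

(b) The bound for basic secrets also holds for the non-Gaussian priors obtained by fixing $\mu,\sigma$ and drawing a decaying kernel at random.

Some restriction on oscillation is necessary. On an evenly sampled trace, any mechanism that protects against all stationary kernels has MSE of order at least $n$ (Appendix 6.3).

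## 4 Optimized Privacy Mechanisms

We now find the least error for a given family of priors. Fix a nonempty family $\mathcal R$ of decaying kernels that is closed under $\rho\mapsto\rho(\cdot/l)$ for all $l>0$. Also fix $\sigma_0\ge0$, $S\ge1$ and $\theta\in(0,1)$.

**Definition 4.1** *Universal mechanism.* A mechanism is universal if it satisfies $(\varepsilon,\lambda)$-CIP at radius $r$ for every prior with $\rho\in\mathcal R$ and $\sigma\ge\sigma_0$, and every set of at most $S$ secret times with $\operatorname{mineig}(R_{ss})>\theta$. It is *universal at all radii* if this holds with $(ar,a^2\varepsilon)$ in place of $(r,\varepsilon)$ for every $a\in(0,1]$.

Let $\mathrm{OPT}_n$ and $\mathrm{OPT}_n^{\rm all}$ be the infimal MSE of these two types on an evenly sampled trace. By (3), a universal additive Gaussian mechanism is universal at all radii.

The optimal constant is described in continuous time. A *configuration* consists of $\rho\in\mathcal R$, at most $S$ real times $s_k$ with $\operatorname{mineig}(R_{ss})>\theta$, and a vector $\Delta$ with $\|\Delta\|_\infty\le1$. Formula (2) then defines functions $h(t)$ and $C(t,t')$ on the real line. For a compactly supported signed measure $\nu$, put

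$$\langle\nu,h\rangle=\int h\,d\nu,\qquad\|\nu\|_C^2=\iint C\,d\nu\,d\nu,\qquad\|\nu\|_\rho^2=\iint\rho(t-t')\,d\nu\,d\nu .$$

A *filter* is a compactly supported real function $w$ of bounded variation with $\int w=0$. We identify it with the measure $w\,dt$ and write $\hat w(\omega)=\int w(t)e^{-i\omega t}dt$. Define

$$\mathcal E(w)=\int_0^\infty|\hat w(\omega)|^2\frac{d\omega}\omega,\qquad c(\tau)=\sup\frac{\tau\langle w,h\rangle^2-\sigma_0^2\|w\|_C^2}{\mathcal E(w)},\tag{4}$$

where the supremum runs over configurations and nonzero filters. Finally, let

$$\tau=\frac{\lambda r^2}{2\varepsilon},\qquad\tau_-=\frac{r^2}{4\sinh^2\big(\varepsilon+\sqrt{\varepsilon/(2\lambda)}\big)} .$$

The ratio $\tau_-/\tau$ is bounded below by an absolute constant when $\lambda\varepsilon\le1$, and tends to $1$ as $\lambda\varepsilon\to0$.

**Theorem 4.1** *Optimal error for an unknown kernel:* With all other parameters fixed,

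$$\lim_{n\to\infty}\frac{\mathrm{OPT}_n^{\rm all}}{\log n}=c(\tau),\qquad c(\tau_-)\le\liminf_{n\to\infty}\frac{\mathrm{OPT}_n}{\log n}\le\limsup_{n\to\infty}\frac{\mathrm{OPT}_n}{\log n}\le c(\tau).$$

For arbitrary timestamps, the additive Gaussian mechanism with covariance (9) is universal and has MSE at most $c(\tau)\log L+O(\sqrt{\log L})$.

When $\sigma_0>0$, the lower bounds use only priors with $\sigma=\sigma_0$. An unknown length scale alone therefore forces the logarithm.

**Lemma 4.2** *Value of the constant.* Every decaying kernel has a spectral density $f$, with $\rho(t)=\int_0^\infty f(\omega)\cos(\omega t)\,d\omega$. The function $c$ is Lipschitz, and $0<c(\tau)\le 2S\tau/(\pi\theta)$ for $\tau>0$. Moreover:

(a) If $S=1$, then $c(\tau)=\sup_{\rho\in\mathcal R}c_\rho$, where $c_\rho$ is the unique positive solution of

$$\int_0^\infty\frac{\omega f(\omega)^2}{c_\rho+\sigma_0^2\,\omega f(\omega)}\,d\omega=\frac1{\tau+\sigma_0^2}.$$

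For $\sigma_0=0$, this gives $\tau/\pi$ for RBF kernels and $2\tau/\pi^2$ for exponential kernels.

(b) If $S\ge2$, $\sigma_0=0$ and $\mathcal R$ contains the RBF kernels, then $c(\tau)\ge c_0S\tau/\theta$ for an absolute constant $c_0>0$.

Thus an RBF prior of unknown length scale and variance costs $(1/\pi+o(1))\,\tau\log n$ at all radii, compared with $\tau$ for a known kernel. Theorem 3.1 covers every decaying kernel for asymptotically twice this amount. Part (b) shows that its factor $S/\theta$ for compound secrets is also necessary.

When $\lambda\varepsilon$ is large, Laplace noise does better than Gaussian noise. Suppose the kernels in $\mathcal R$ are absolutely continuous, and set

$$M=2+2\sup_{\rho\in\mathcal R}\sqrt{\|\rho\|_1\operatorname{TV}(\rho')},$$

where $\operatorname{TV}$ is total variation on $\mathbb R$. The product under the root does not depend on the length scale. It is finite for RBF kernels and for Matérn kernels of any fixed smoothness at least $1/2$.

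**Theorem 4.3** *All Rényi orders:* Let $S=1$, $\sigma_0=0$ and $M<\infty$. For all $n\ge2$, $0<\varepsilon\le1$ and $1<\lambda\le\infty$,

$$\mathrm{OPT}_n\asymp r^2\min\Big\{\frac\lambda\varepsilon,\frac1{\varepsilon^2}\Big\}\log n ,$$

with constants that depend only on $\mathcal R$.

## 5 Discussion

**Related Work.** The framework and the fixed-kernel bound are due to Meehan and Chaudhuri (2021). The closest later work is Tuo et al. (2023), who find minimum-trace Gaussian noise under posterior variance constraints, including at all inputs at once. They treat the kernel as known. Pierquin et al. (2024) calibrate Rényi Pufferfish mechanisms by Wasserstein distances, and Yang et al. (2026) sharpen the calibration for scalar Gaussian and mixture priors. Neither optimizes noise correlations over a family of kernels. Papadimitriou et al. (2007) shape noise to resemble the data so that it resists filtering.

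Several of our tools are borrowed:

- Bounding Gaussian privacy loss by a reproducing kernel norm follows Hall et al. (2013).
- Spectrally shaped noise appears in Le Ny and Pappas (2014). The square-root mechanism for continual counting (Fichtenberger et al., 2023) already has a pink spectrum, with MSE of order $\log^2n$ for that task.
- Our reduction to additive noise is a Hunt–Stein averaging argument.
- Turning divergence bounds into covariance constraints parallels the treatment of unbiased mechanisms by Nikolov and Tang (2024). The two-point comparison in Lemma 6.1 is of the kind used by Timpanaro et al. (2019).
- The Laplace construction draws on wavelet mechanisms (Xiao et al., 2010) and on the summable wavelet coefficients of smooth bumps (Meyer, 1992).

To our knowledge, the kernel-free logarithmic bound, its necessity, and the constant (4) are new.

**Conclusion.** A user can obtain CIP without estimating a kernel, at a logarithmic cost in error. Our lower bounds concern evenly sampled traces and worst-case MSE. For non-Gaussian mechanisms at one fixed radius, the exact constant between $c(\tau_-)$ and $c(\tau)$ remains open. We have not treated nonstationary kernels.

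## 6 Appendix

We use two inequalities throughout:

$$\|\nu\|_C\le\|\nu\|_\rho,\qquad\langle\nu,h\rangle^2\le\big(\Delta^\top R_{ss}^{-1}\Delta\big)\|\nu\|_\rho^2\le\frac S\theta\|\nu\|_\rho^2.\tag{5}$$

To verify them, put $y_k=\int\rho(t-s_k)\,d\nu(t)$. Then $\langle\nu,h\rangle=y^\top R_{ss}^{-1}\Delta$ and $\|\nu\|_\rho^2=\|\nu\|_C^2+y^\top R_{ss}^{-1}y$. Since $C$ is a conditional covariance, $\|\cdot\|_C$ is a seminorm, and (5) follows by Cauchy–Schwarz.

### 6.1 Proof of Theorem 3.1 and Corollary 3.1.1

For $0\le u\le L$, let $b_u=\mathbf 1_{[-u,u]}$ and $(B_u)_{ij}=b_u(t_i-t_j)$. We claim that

$$-K\preceq B_u\preceq K.\tag{6}$$

Let $\phi=\mathbf 1_{[-1/2,1/2]}$, and split $b_u=b_u*\phi+(b_u-b_u*\phi)$. By Fourier inversion,

$$(b_u*\phi)(t)=\int_0^\infty\frac{2\sin(u\omega)}{\pi\omega}\cdot\frac{\sin(\omega/2)}{\omega/2}\,\cos(\omega t)\,d\omega .$$

The coefficient of $\cos(\omega t)$ has absolute value at most $p(\omega)$. Each matrix $[\cos(\omega(t_i-t_j))]_{ij}$ is positive semidefinite. So the matrix of $b_u*\phi$ lies between $-(K-I)$ and $K-I$.

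Next, $b_u$ is a difference of two unit steps. A unit step differs from its convolution with $\phi$ by at most $1/2$, and only on an open interval of length $1$. For fixed $i$, such an interval contains at most one of the numbers $t_i-t_j$. The symmetric matrix of $b_u-b_u*\phi$ therefore has absolute row sums at most $1$, so it lies between $-I$ and $I$. This proves (6).

Entrywise telescoping gives

$$R=\rho(u_m)B_{u_m}+\sum_{k<m}\big(\rho(u_k)-\rho(u_{k+1})\big)B_{u_k},$$

so $R\preceq\beta(\rho)K$ by (6). Applying (5) to $\nu=\sum_iv_i\delta_{t_i}$ yields

$$(v^\top h)^2\le\frac{\|\Delta\|_2^2}\theta\,v^\top Rv\le\frac{\|\Delta\|_2^2\,\beta(\rho)}\theta\,v^\top Kv .$$

Substitute this in (3) and drop $\sigma^2C\succeq0$. The loss is at most

$$\frac\lambda2\|x_s-x_s'\|_2^2\,\frac{\beta(\rho)V_L}{\theta\sigma_s^2}.$$

Since $\|x_s-x_s'\|_2^2\le Sr^2$, the theorem follows.

For part (a) of the corollary, divergences add over independent coordinates, and the squared differences still sum to at most $Sr^2$. For part (b), the law of a single $X_i$ does not depend on $\rho$. Both hypotheses therefore give the same mixing distribution over kernels, and the bound follows from joint convexity of $e^{(\lambda-1)D_\lambda}$. ∎

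### 6.2 Proof of Lemma 4.2

**Spectral envelope.** Let $\pi_\rho$ be the symmetric spectral probability measure of $\rho$. The derivative $d\rho$ is a measure of total variation $2$. Its Fourier transform, which equals $2\pi i\omega\,\pi_\rho$ as a distribution, is therefore a function bounded by $2$. Since $\rho\to0$, the measure $\pi_\rho$ has no atom at $0$. Hence the one-sided density $f$ exists, and

$$0\le f(\omega)\le\frac2{\pi\omega},\qquad\int_0^\infty f=1.$$

It follows that $\|w\|_\rho^2=\int_0^\infty|\hat w|^2f\le\frac2\pi\mathcal E(w)$. By (5), the ratio in (4) is affine in $\tau$, with slope in $[0,2S/(\pi\theta)]$ and nonpositive intercept. This gives the upper bound on $c$ and the Lipschitz property.

**Density.** Transforms of filters are dense in complex $L^2((0,\infty),d\omega/\omega)$. Indeed, any smooth function with compact support in $(0,\infty)$ is the restriction of $\widehat{g'}$ for a real Schwartz function $g$. Choose real $g_k\in C_c^\infty$ with $g_k\to g$ in $H^1$. Then each $g_k'$ is a filter, and $\mathcal E(g'-g_k')=\int_0^\infty\omega|\hat g-\hat g_k|^2\to0$.

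**Part (a).** We may take the secret at time $0$ and $\Delta=1$. Then $h=\rho$ and $\|w\|_C^2=\|w\|_\rho^2-\langle w,\rho\rangle^2$. For $z>0$, the ratio in (4) is at most $z$ for all filters exactly when

$$(\tau+\sigma_0^2)\Big(\operatorname{Re}\int_0^\infty\hat wf\Big)^2\le\int_0^\infty|\hat w|^2\Big(\frac z\omega+\sigma_0^2f\Big)\quad\text{for all }w .$$

By the envelope, the weight on the right is comparable to $1/\omega$. By Cauchy–Schwarz and density, the condition is equivalent to

$$\int_0^\infty\frac{\omega f^2}{z+\sigma_0^2\omega f}\,d\omega\le\frac1{\tau+\sigma_0^2}.$$

As $z$ runs over $(0,\infty)$, the left side decreases continuously and strictly from $\sigma_0^{-2}$ (possibly infinite) to $0$. This proves the formula. It also proves $c(\tau)>0$ for every $S$, since basic secrets are always admissible.

For $\sigma_0=0$ we get $c_\rho=\tau\int\omega f^2$. The RBF density $\sqrt{2/\pi}\,e^{-\omega^2/2}$ gives $\tau/\pi$. The exponential density $2/(\pi(1+\omega^2))$ gives $2\tau/\pi^2$.

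**Part (b).** Put $a=R_{ss}^{-1}\Delta$. Then $\langle w,h\rangle=\operatorname{Re}\int_0^\infty\hat wf\sum_ka_ke^{i\omega s_k}$. By density, every configuration satisfies

$$c(\tau)\ge\tau\int_0^\infty\omega f(\omega)^2\Big|\sum_ka_ke^{i\omega s_k}\Big|^2d\omega.\tag{7}$$

Take $\rho(t)=e^{-t^2/2}$. If $\theta>1/4$, take $\Delta=\mathbf 1$ and move $S$ secret times far apart. Then $R_{ss}\to I$, and the cross terms in (7) vanish by the Riemann–Lebesgue lemma. So $c(\tau)\ge S\tau/\pi\ge S\tau/(4\pi\theta)$.

If $\theta\le1/4$, choose $d>0$ with $1-\rho(d)=2\theta$, so that $4\theta\le d^2\le2\log2$. Two times at lag $d$ have $\operatorname{mineig}(R_{ss})=2\theta$, and $\Delta=(1,-1)$ gives $a=\Delta/(2\theta)$. The integral in (7) is

$$\frac2{\pi\theta^2}\int_0^\infty\omega e^{-\omega^2}\sin^2(d\omega/2)\,d\omega\ \ge\ \frac{2d^2}{\pi^3\theta^2}\int_0^1\omega^3e^{-\omega^2}d\omega ,$$

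which is at least an absolute constant times $1/\theta$. Now move $\lfloor S/2\rfloor$ such pairs far apart. The matrix $R_{ss}$ tends to a block-diagonal matrix with least eigenvalue $2\theta>\theta$, and the contributions of the pairs add as before. ∎

### 6.3 From Arbitrary Mechanisms to Covariance Matrices

Call $\Gamma\succeq0$ *$\tau$-feasible* if

$$v^\top\Gamma v\ge\tau(v^\top h)^2-\sigma_0^2\,v^\top Cv\tag{8}$$

for all $v\in\mathbb R^n$ and all configurations whose secret times are timestamps. By (3), Gaussian noise with a $\tau$-feasible covariance is universal at all radii. We now prove a converse.

**Lemma 6.1.** Let $P_0,P_1$ be laws on $\mathbb R$ with the same finite variance $q$ and with means differing by $m$. If their order-$\lambda$ divergence is at most $\varepsilon$ in both directions, then $q\ge\tau_-m^2/r^2$.

*Proof.* Let $Q=(P_0+P_1)/2$, and write $dP_1=(1+u)\,dQ$ and $dP_0=(1-u)\,dQ$. Finiteness of the divergences gives $|u|<1$ almost surely. The function

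$$F(u)=(1+u)^\lambda(1-u)^{1-\lambda}=(1+u)\,e^{2(\lambda-1)\operatorname{artanh}u}$$

has nonnegative Taylor coefficients, so its even part is convex in $u^2$. By hypothesis, $\mathbb E_QF(\pm u)\le e^{(\lambda-1)\varepsilon}$. Define $y\ge0$ by $\mathbb E_Qu^2=\tanh^2y$. Jensen's inequality gives

$$\frac{\cosh((2\lambda-1)y)}{\cosh y}\le e^{(\lambda-1)\varepsilon}.$$

Taking logarithms and using $\tanh x\ge x/(1+x)$,

$$\varepsilon\ge\frac1{\lambda-1}\int_y^{(2\lambda-1)y}\tanh x\,dx\ge\frac{2\lambda y^2}{1+2\lambda y}.$$

Hence $y\le\varepsilon+\sqrt{\varepsilon/(2\lambda)}$. Finally, $|m|/2=|\mathbb E_Q[u\,(x-\mathbb E_Qx)]|$, so Cauchy–Schwarz gives $m^2/4\le(q+m^2/4)\tanh^2y$. This rearranges to $m^2\le4q\sinh^2y$. ∎

**Lemma 6.2.** If a universal mechanism has MSE $D<\infty$, then some $\tau_-$-feasible $\Gamma$ has $\operatorname{tr}\Gamma\le nD$. If the mechanism is universal at all radii, then $\Gamma$ is $\tau$-feasible.

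*Proof.* Let $Y_b\sim\mathcal N(0,b^2I)$. The errors $\mathcal A(Y_b)-Y_b$ have second moment at most $nD$. Along some sequence $b\to\infty$ they converge weakly to a vector $G$ with $\mathbb E\|G\|^2\le nD$. Put $\Gamma=\operatorname{Cov}(G)$.

Fix a configuration on the timestamps and an admissible $\sigma$. Let $W\sim\mathcal N(0,\sigma^2C)$ and $j\in\{0,1\}$. Under prior mean $\mu$ and the hypothesis $X_{\mathbb I_S}=\mu_s+jr\Delta$, the trace is distributed as

$$X^j=\mu+jrh+W .$$

By CIP, the two laws of $\mathcal A(X^j)-\mu$ have divergence at most $\varepsilon$ in both directions, for every $\mu$. By joint convexity of $e^{(\lambda-1)D_\lambda}$, this remains true when $\mu\sim\mathcal N(0,b^2I)$ is drawn independently of $W$.

With this random $\mu$, the law of $(X^j,W)$ is within total variation $\mathbb E\|jrh+W\|/b\to0$ of the law of an independent pair $(Y_b,W)$. Therefore

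$$\mathcal A(X^j)-\mu=\big(\mathcal A(X^j)-X^j\big)+W+jrh$$

converges weakly to $G+W+jrh$, with $G$ independent of $W$.

On a Polish space, Rényi divergence of positive order is jointly lower semicontinuous under weak convergence (van Erven and Harremoës, 2014, Theorem 19). So the two limits obey the same divergence bounds. Projecting them onto $v$ and applying Lemma 6.1 gives

$$v^\top(\Gamma+\sigma^2C)v\ge\tau_-(v^\top h)^2 .$$

Take $\sigma=\sigma_0$, or let $\sigma\to0$ if $\sigma_0=0$. This proves the first claim.

For the second, note that $\Gamma$ does not depend on the radius. The value of $\tau_-$ at $(ar,a^2\varepsilon)$ tends to $\tau$ as $a\to0$. ∎

**Oscillating kernels.** This proof did not use decay. Apply it to $\rho(t)=\cos(2\pi kt/n)$ for integers $0\le k\le n/2$, with $t_i=i$, the secret at time $n$, and $\Delta=1$. The resulting vectors $h$ are orthogonal, and each satisfies $\|h\|^2\ge n/2$ and $h^\top Ch=0$. Summing over $v=h/\|h\|$ gives $D\ge\tau_-n/4$, as claimed in Section 3.

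### 6.4 Proof of Theorem 4.1

By Appendix 6.3, it suffices to prove two statements for each fixed $\tau>0$. First, some $\tau$-feasible matrix has diagonal entries at most $c(\tau)\log L+O(\sqrt{\log L})$. Second, for $t_i=i$, every $\tau$-feasible matrix has trace at least $(c(\tau)-o(1))\,n\log n$.

#### 6.4.1 Upper bound

Let $\phi_i=\phi(\cdot-t_i)$, and let $\psi$ be the uniform density on $[t_1-\frac12,t_n+\frac12]$. Let $P$ be the Gram matrix of the filters $\phi_i-\psi$ for the quadratic form $\mathcal E$. Put $\gamma=(\log L)^{-1/2}$ and $\tau'=(1+\gamma)\tau$, and define

$$\Gamma=c(\tau')\,P+\frac3\gamma\Big(\sigma_0+\sqrt{\tau'S/\theta}\Big)^2\big(I+\mathbf 1\mathbf 1^\top\big).\tag{9}$$

**Utility.** For a filter, the classical formula for logarithmic energy reads

$$\mathcal E(w)=-\iint\log|t-t'|\,w(t)w(t')\,dt\,dt' .$$

For $w=\phi_i-\psi$, the two diagonal terms are $\frac32$ and $\frac32-\log L$. On the support of $\psi$ we have $\int\log|t-t'|\,\psi(t')\,dt'\le\log L-1$, so the cross terms total at most $2(\log L-1)$. Thus $P_{ii}\le\log L+1$. Since $c$ is Lipschitz,

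$$\Gamma_{ii}\le\big(c(\tau)+O(\gamma)\big)(\log L+1)+O(1/\gamma)=c(\tau)\log L+O(\sqrt{\log L}).$$

**Feasibility.** Fix a configuration and a vector $v$. Put $\nu=\sum_iv_i\delta_{t_i}$ and $w=\sum_iv_i(\phi_i-\psi)$, so that $\mathcal E(w)=v^\top Pv$. We first show that, for every decaying kernel,

$$\|\nu-w\|_\rho\le\eta:=\sqrt{3\,v^\top(I+\mathbf 1\mathbf 1^\top)v}.\tag{10}$$

The measures $\delta_{t_i}-\phi_i$ have $\|\cdot\|_\rho$-Gram matrix $[(\rho*\zeta)(t_i-t_j)]_{ij}$, where $\zeta=\delta_0-2\phi+\phi*\phi$. Let $H$ be the distribution function of $\zeta$. It vanishes outside $(-1,1)$. On $(-1,0)$ it equals $(1+x)^2/2-2(x+\frac12)_+$, and by symmetry $|H|\le\frac12$ everywhere.

Now $(\rho*\zeta)(t)=\int H(t-x)\,d\rho(x)$. An open interval of length $2$ holds at most two timestamps, and $d\rho$ has total variation $2$. So the Gram matrix has absolute row sums at most $2$. Since $\|\psi\|_\rho\le1$,

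$$\|\nu-w\|_\rho\le\Big\|\sum_iv_i(\delta_{t_i}-\phi_i)\Big\|_\rho+|\mathbf 1^\top v|\le\sqrt2\,\|v\|_2+|\mathbf 1^\top v|\le\eta .$$

This proves (10). Combining (4), (5) and (10),

$$\begin{aligned}\sqrt{\tau'}\,|\langle\nu,h\rangle|&\le\sqrt{c(\tau')\mathcal E(w)+\sigma_0^2\|w\|_C^2}+\eta\sqrt{\tau'S/\theta}\\&\le\sqrt{c(\tau')\,v^\top Pv+\sigma_0^2\|\nu\|_C^2}+\eta\Big(\sigma_0+\sqrt{\tau'S/\theta}\Big).\end{aligned}$$

Square both sides, use $(x+y)^2\le(1+\gamma)(x^2+y^2/\gamma)$, and divide by $1+\gamma$. The result is (8) for the matrix (9).

#### 6.4.2 Lower bound

Let $t_i=i$ and let $\Gamma$ be $\tau$-feasible. Fix a configuration and a filter $w$ with

$$N:=\tau\langle w,h\rangle^2-\sigma_0^2\|w\|_C^2>0 .$$

We apply this filter at nearly all positions and scales, and add the resulting constraints. For $l\ge1$ and $j\in\mathbb Z$, put

$$v^l_j=\int_{(j-1/2)/l}^{(j+1/2)/l}w(t)\,dt,\qquad\hat v^l(\omega)=\sum_jv_j^le^{-i\omega j}.$$

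For $k\in\mathbb Z$, let $v^{l,k}=(v^l_{j-k})_{j\in[n]}$. Let $l_0=\log n$ and $l_1=n/\log n$.

**Step 1: each scale needs noise.** Consider the kernel $\rho(\cdot/l)\in\mathcal R$, the secret times $k+\operatorname{round}(ls_i)$, and the same $\Delta$. There is a set of $n-O(l_1)$ integers $k$ for which these times and the support of $v^l_{\cdot-k}$ lie in $[n]$ for all $l\le l_1$.

Rescale time by $t\mapsto(t-k)/l$. As $l\to\infty$, the rescaled secret times converge to the $s_i$. The strict eigenvalue condition therefore holds for large $l$, and the associated functions $h$ and $C$ converge uniformly on compact sets. The measures $\sum_jv_j^l\delta_{j/l}$ converge weakly to $w\,dt$, with bounded support and bounded total variation. So (8) gives

$$(v^{l,k})^\top\Gamma v^{l,k}\ge N-o(1),$$

uniformly over these $k$ and $l\in[l_0,l_1]$. The terms for all other $k$ are nonnegative. Hence

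$$\int_{l_0}^{l_1}\sum_{k\in\mathbb Z}(v^{l,k})^\top\Gamma v^{l,k}\,\frac{dl}l\ge(N-o(1))\,n\log n.\tag{11}$$

**Step 2: each frequency contributes a bounded amount over all scales.** Let $T=\operatorname{TV}(w)$. We claim that

$$|\hat v^l(\omega)-\hat w(l\omega)|\le2T/l\qquad(0<|\omega|\le\pi).\tag{12}$$

The function $w(t/l)/l$ has transform $\hat w(l\omega)$ and variation $T/l$. Replacing it by its average $v^l_j$ on each unit cell changes it by at most $T/l$ in $L^1$. The resulting step function has transform $\hat v^l(\omega)\frac{\sin(\omega/2)}{\omega/2}$. Summation by parts gives $|\hat v^l(\omega)|\le\pi T/(2l|\omega|)$, and $0\le1-\frac{\sin(\omega/2)}{\omega/2}\le\omega^2/24$. Removing the sine factor therefore costs at most a further $T/l$, which proves (12).

For $\omega\ne0$ we have $\int_0^\infty|\hat w(l\omega)|^2\,dl/l=\mathcal E(w)$. By (12) and Minkowski's inequality,

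$$\int_{l_0}^{l_1}|\hat v^l(\omega)|^2\frac{dl}l\le\Big(\sqrt{\mathcal E(w)}+\sqrt2\,T/l_0\Big)^2=\mathcal E(w)+o(1),\tag{13}$$

uniformly over $0<|\omega|\le\pi$.

**Step 3: comparison.** Let $g(\omega)=\frac1{2\pi}\sum_{j,j'}\Gamma_{jj'}e^{i\omega(j-j')}$. Then $g\ge0$ and $\int_{-\pi}^\pi g=\operatorname{tr}\Gamma$. By Parseval's identity,

$$\sum_{k\in\mathbb Z}(v^{l,k})^\top\Gamma v^{l,k}=\int_{-\pi}^\pi|\hat v^l(\omega)|^2g(\omega)\,d\omega .$$

With (13), this bounds the left side of (11) by $(\mathcal E(w)+o(1))\operatorname{tr}\Gamma$. Therefore

$$\frac{\operatorname{tr}\Gamma}{n\log n}\ge\frac N{\mathcal E(w)}-o(1),$$

where the error term does not depend on $\Gamma$. Let $n\to\infty$, and then take the supremum over configurations and filters. ∎

### 6.5 Proof of Theorem 4.3

**Lower bound.** Since $\sigma_0=0$, the least trace of a $\tau$-feasible matrix is $\tau nm_n$, where $m_n$ depends only on $\mathcal R$ and $n$. Taking $v=e_i$ with the secret at time $i$ shows that $m_n\ge1$. Appendix 6.4 shows that $m_n/\log n\to c(1)>0$. So $m_n\gtrsim\log n$ for all $n\ge2$.

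Lemma 6.2 gives $\mathrm{OPT}_n\ge\tau_-m_n$, and $\tau_-\gtrsim r^2\min\{\lambda/\varepsilon,\varepsilon^{-2}\}$ for $\varepsilon\le1$. A guarantee of order $\infty$ implies one of every finite order, so that case follows by letting $\lambda\to\infty$.

**Upper bound.** Theorem 3.1 gives MSE $\tau V_n$. It remains to obtain MSE $O(r^2\varepsilon^{-2}\log n)$ at order $\infty$.

Let $J=\lceil\log_2n\rceil$. For $0\le j\le J$ and $0\le k\le2^{J-j}$, define the hat function $\Lambda_{jk}(t)=(1-|2^{-j}t-k|)_+$. Add the noise

$$G_i=\sum_{j,k}\xi_{jk}\Lambda_{jk}(i),$$

where the $\xi_{jk}$ are independent Laplace variables of scale $Mr/\varepsilon$. Since $\sum_k\Lambda_{jk}^2\le1$, the MSE is at most $2(J+1)M^2r^2/\varepsilon^2$.

Fix $\rho\in\mathcal R$ and a secret time $s$, and let $h=\rho(\cdot-s)$. It suffices to write $h$, on $[n]$, as a combination of hats whose coefficients have $\ell_1$ norm at most $M$. The two hypotheses then correspond to shifting $\xi$ by at most $Mr$ in $\ell_1$, which changes its density by a factor of at most $e^\varepsilon$. Applying the hat functions and adding the independent conditional trace is post-processing.

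Put $a=\|\rho\|_1$ and $b=\operatorname{TV}(\rho')$. Let $I_jh=\sum_kh(k2^j)\Lambda_{jk}$ be the linear interpolant of $h$ on $[0,2^J]$ at spacing $2^j$. For any $0\le m\le J$, we have on $[n]$

$$h=I_mh+\sum_{j<m}(I_jh-I_{j+1}h).$$

Because $h$ is nonnegative and unimodal with maximum $1$, the coefficients of $I_mh$ sum to at most $1+2^{-m}a$. If $m=J$, there are only two of them, so they also sum to at most $2$.

The difference $I_jh-I_{j+1}h$ uses the level-$j$ hats centered at $x=k2^j$ with $k$ odd. Their coefficients are

$$h(x)-\tfrac12\big(h(x-2^j)+h(x+2^j)\big)=-\tfrac12\int\big(2^j-|y-x|\big)_+\,dh'(y).$$

The open intervals $(x-2^j,x+2^j)$ are disjoint, so these coefficients have absolute sum at most $2^{j-1}b$. Over all $j<m$ the total is at most $(2^m-1)b/2$.

Choose the least $m\in\{0,\dots,J\}$ with $2^m\ge\sqrt{a/b}$, or $m=J$ if there is none. In either case $2^m-1\le2\sqrt{a/b}$. The differences then contribute at most $\sqrt{ab}$, and $I_mh$ contributes at most $2+\sqrt{ab}$. The total is at most $M$. ∎
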